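# Visual Error for Arbitrary Curves: Exact Minimax Risk, Cross-Validation, and Honest Bounds

Claude

*Autonomous unpublished manuscript*

When error is measured vertically, uniform rates of convergence and shrinking error bounds both require assumptions on the true curve. We show that for the asymmetric visual error of Marron and Tsybakov they require no smoothness at all. In Gaussian white noise, the minimax risk for the maximal visual error, over all bounded measurable curves on $[0,1]$, is asymptotic to $(\sigma^2\log n/2n)^{1/3}$ and is attained by the semicircle kernel. For noise with a power-law spectrum, the constant is given by a capacity. A cross-validation rule satisfies an oracle inequality for integrated visual error, and selects an asymptotically optimal kernel bandwidth for every piecewise $C^1$ density. In white noise we also construct an upper confidence bound that is valid for every curve. For piecewise $C^1$ curves and suitable kernel estimates it is sharp up to a factor near 1 and a term of order $n^{-2/5}$, and this order cannot be improved.

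KEY WORDS: Bandwidth selection; Capacity; Honest confidence bound; Nonparametric curve estimation; Oracle inequality.

## 1. INTRODUCTION

A data analyst looking at a smooth wants to know whether the true curve passes close to the one on the page. Classical theory answers only under assumptions that cannot be checked. Without them, $L^p$ errors can converge arbitrarily slowly (Devroye 1983), and confidence intervals for a regression function cannot shrink (Barber 2020). With them, the width of an honest interval is set by the smoothness assumed, however smooth the curve really is (Low 1997).

These results concern vertical error. Marron and Tsybakov (1995) argued that the eye uses distance in the plane. To imitate an experienced analyst they recommended $\mathrm{VE}_2(\hat f\to f)$, the root mean square distance from the points of the estimate to the graph of $f$. They related this criterion to a weighted integrated squared error when $f$ is twice differentiable, and they asked for data-based smoothing parameter selectors that optimize it.

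Their criterion also changes what can be learned. Take *any* bounded density on $[0,1]$, and a histogram with $m=\lceil n^{1/3}\rceil$ equal bins. Somewhere in each bin, the graph of $f$ (with its jumps filled in) passes through the average height for that bin. The bias can therefore be charged to a horizontal displacement of at most $1/m$, and

$$E\,\mathrm{VE}_2(\hat f\to f)^2\le m^{-2}+m/n\le 3n^{-2/3}.$$

No feature of $f$ appears on the right. This raises three questions, which we answer in turn.

1. *How accurately can an arbitrary curve be drawn?* Section 2 finds the minimax rates over all bounded measurable curves in Gaussian noise, and the exact constant for maximal visual error. Derivative estimation and long-range dependent noise are included.
2. *Can the data find the visually best estimate?* Section 3 gives a selector for arbitrary candidate estimates, with an oracle inequality whose remainder measures the irregularity of $f$. It solves the bandwidth problem of Marron and Tsybakov for piecewise $C^1$ densities with unknown jumps.
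3. *Can the data tell how good the picture is?* Section 4 gives, in white noise, a confidence bound valid for every curve. Its resolution is $n^{-2/5}$, which is optimal. Thus the classical rate for twice differentiable curves can be certified without assuming even continuity.

Several earlier ideas are close to ours. Gefeller and Hjort (1997) extended the weighted approximation of visual error to hazard rates. In clustering, Chaudhuri and Dasgupta (2010) and Steinwart (2015) used simultaneous horizontal and vertical tolerances in place of smoothness, and the order $(\log n/n)^{1/3}$ for direct observations is implicit in such bounds. Exact sup-norm constants over Hölder balls are due to Korostelev (1993) and Donoho (1994), whose random-sign argument we adapt. Stone (1984) and Marron (1985) proved optimality of cross-validation for vertical error. Our confidence bound uses risk estimation as in Robins and van der Vaart (2006) and Lee and Barber (2021), together with a geometric inequality that brings in the slope of the estimate. Other ways of weakening an inferential claim until it becomes attainable were studied by Donoho (1988) and Genovese and Wasserman (2008).

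## 2. VISUAL RISK OVER ALL CURVES

Let $\mathcal F$ be the set of all bounded measurable functions on $[0,1]$, with no common bound. Write $f_*(x)$ and $f^*(x)$ for the essential lower and upper limits of $f$ at $x$. After changing $f$ on a null set, $f_*\le f\le f^*$ everywhere. The graph of $f$ is the compact set

$$G_f=\{(x,y):0\le x\le1,\ f_*(x)\le y\le f^*(x)\}.$$

This is the usual graph if $f$ is continuous, and it contains a vertical segment at each jump. The rest of the strip $[0,1]\times\mathbb R$ consists of two disjoint, relatively open sets, the points *below* and *above* $G_f$. A connected subset of the strip that misses $G_f$ lies in one of them.

Let $d_f(x,y)$ be the Euclidean distance from $(x,y)$ to $G_f$, with the units of both axes fixed. For $1\le i<\infty$ put

$$\mathrm{VE}_i(g\to f)=\Big[\int_0^1 d_f(x,g(x))^i\,dx\Big]^{1/i},$$

and use the supremum for $i=\infty$. Let $s(v)=(1-v^2)^{1/2}$ on $[-1,1]$. The following lemma takes the place of a Taylor expansion of the bias.

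**Lemma 1.** *Let $f\in\mathcal F$.*

*(a) If $K$ is a probability density on $[-1,1]$ and $[x-\rho,x+\rho]\subset[0,1]$, then*

$$d_f(x,y)\le\max\Big\{\rho,\ \frac{|y-\int K(v)f(x+\rho v)\,dv|}{\int Ks}\Big\}.$$

*(b) If $\mu$ is the average of $f$ against a probability density on an interval $Q$, then $(t,\mu)\in G_f$ for some $t\in Q$. Hence if $\bar f$ is the step function of averages of $f$ over cells of width $r$, every point of $G_{\bar f}$ is within $r$ of $G_f$.*

All proofs are in the Appendix. Suppose that we observe

$$Y(\psi)=\int\psi f+\sigma n^{-1/2}Z(\psi),\qquad \psi\in C_c^\infty(0,1).\tag{1}$$

Here $Z$ is linear, centered, and Gaussian, with variance

$$\mathcal E_a(\psi)=\frac1{2\pi}\int|\xi|^{2a}|\widehat\psi(\xi)|^2\,d\xi,$$

where $\widehat\psi$ is the Fourier transform. The constants $\sigma>0$ and $a>-1/2$ are known. The case $a=0$ is white noise, and then $Y$ extends to $L^2$. A positive integer $a$ arises when $f$ is the $a$th derivative of a signal observed in white noise. Negative $a$ gives long-range dependence.

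Define the capacity

$$\kappa_a=\sup_K\kappa(K),\qquad \kappa(K)=\frac{(\int Ks)^2}{\mathcal E_a(K)},\tag{2}$$

where $K$ ranges over probability densities in $C_c^\infty(-1,1)$. It is finite, because $|\widehat K(\xi)|\ge\cos1$ for $|\xi|\le1$.

**Theorem 1.** *In model (1), as $n\to\infty$,*

$$\inf_{\hat f}\sup_{f\in\mathcal F}E\,\mathrm{VE}_\infty(\hat f\to f)\sim\rho_n:=\Big(\frac{2\sigma^2\log n}{(2a+3)\kappa_a n}\Big)^{1/(2a+3)}.$$

*For $1\le i<\infty$, the minimax risk for $\mathrm{VE}_i$ is of exact order $n^{-1/(2a+3)}$.*

*For $a=0$ we have $\rho_n=(\sigma^2\log n/2n)^{1/3}$. This risk is attained by the kernel estimator with kernel $(2/\pi)s$ and bandwidth $\rho_n$, modified within $\rho_n$ of the endpoints.*

The value $\kappa_0=\int s^2=4/3$ comes from the Cauchy–Schwarz inequality. For the first derivative, integration by parts and the same inequality give

$$\kappa_1=\int_{-1}^1\Big(\int_0^v s\Big)^2dv=\frac{\pi^2}{8}-\frac{32}{45}.$$

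The direction of the criterion is essential. A sufficiently thin spike of any height cannot be detected, so there is no uniform rate for the Hausdorff distance. The theorem says that everything drawn is close to the truth. It does not say that everything true is drawn.

## 3. SMOOTHING PARAMETER SELECTION BY VISUAL CROSS-VALIDATION

Ordinary cross-validation works because differences of squared errors are affine in $f$. Visual error has no such structure. Our remedy is to measure long distances directly against a coarse pilot graph, and to cross-validate only the short ones.

Divide $[0,1]$ into cells $Q_1,\dots,Q_m$ of width $r=1/m$, and let $\mu_k$ be the average of $f$ on $Q_k$. Fix a small $\eta>0$ and put $T=r/\eta$. A training sample supplies bounded measurable candidates $g_1,\dots,g_M$, of any kind, and a pilot $p$ that equals a constant $p_k$ on each $Q_k$. We condition on this sample and use the following assumptions:

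A1. $|p_k-\mu_k|\le\eta r$ for all $k$.

A2. An independent validation sample of size $n'$ supplies a linear functional $Y'$ such that, for bounded $\psi$ and $t>0$,
$$P\Big\{\Big|Y'(\psi)-\int\psi f\Big|>\sigma\|\psi\|_2\sqrt{2t/n'}+b\|\psi\|_\infty t/n'\Big\}\le2e^{-t}.$$

Assumption A2 holds in white noise with $b=0$. By Bernstein's inequality it holds in density estimation, with $Y'(\psi)$ the sample mean of $\psi$, $\sigma^2=\sup f$, and $b=1$. If the training sample satisfies the same inequality with size $n$, then its histogram satisfies A1 with probability at least $1-2me^{-t}$, provided that

$$\sigma\sqrt{2t/(nr)}+bt/(nr)\le\eta r.\tag{3}$$

Thus $r$ can be of order $n^{-1/3}$, up to logarithms.

Let $R_k$ be the range of the numbers $p_j$ with $|j-k|\le1$. On $Q_k$ put

$$c=\{1+(R_k/2r)^2\}^{-1/2},$$

an estimate of the cosine of the slope angle. For a candidate $g$, define the functions

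$$D(x)=d_p(x,g(x)),\qquad U=c(g-p),\qquad u=U\,1\{|U|\le T\},$$

$$A=(D^2-T^2)_++T^2\,1\{|U|>T\}.$$

The *visual cross-validation* choice $\hat g$ is the candidate that minimizes

$$\mathrm{VCV}(g)=\int(A+u^2+2cup)-2Y'(cu).\tag{4}$$

Two features of $f$ enter the analysis, although not the procedure. The first is departure from straightness. Call $x$ *$\gamma$-regular* if $[x-5T,x+5T]\subset[0,1]$ and, for some $\beta\in\mathbb R$,

$$|f(t)-f(x)-\beta(t-x)|\le\gamma(1+\beta^2)^{1/2}|t-x|\quad\text{for }|t-x|\le5T.\tag{5}$$

Let $B_\gamma$ be the outer measure of the remaining points of $[0,1]$.

The second is overshoot that cell averages do not reveal. Let $H_k\ge0$ be the smallest number such that, over the closure of $Q_k$, the graph $G_f$ lies between the heights

$$\min_{|j-k|\le1}\mu_j-r-H_k\quad\text{and}\quad\max_{|j-k|\le1}\mu_j+r+H_k.$$

Put

$$H(x)=\max_k\{H_k-\eta\operatorname{dist}(x,Q_k)\}_+,\qquad \Delta_\gamma=T^2B_\gamma+\eta^{-1}\int_0^1H^2.$$

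From now on, $C$ denotes absolute constants, and $\gamma_0\le1/36$ is a sufficiently small positive absolute constant.

**Theorem 2.** *Assume A1 and A2. For every $f\in\mathcal F$, $\eta\le\gamma\le\gamma_0$, and $0<\alpha<1$, with probability at least $1-\alpha$,*

$$\mathrm{VE}_2(\hat g\to f)^2\le(1+C\gamma)\min_j\mathrm{VE}_2(g_j\to f)^2+C\Delta_\gamma+C\Big(\frac{\sigma^2}{\gamma}+bT\Big)\frac{\log(2M/\alpha)}{n'}.$$

A term like $\Delta_\gamma$ is unavoidable. In white noise, take constant candidates $\pm y_0$ with $y_0\ge r$. Let $f=\pm\varphi$, where $0\le\varphi\le y_0$ is a comb of densely spaced teeth of height $y_0$ and very small total width. One candidate has visual error nearly 0, and the other has error at least $y_0$. The two laws of the data are nearly equal, so any selector chooses wrongly with probability nearly $1/2$ or more under one of them. In this example $\Delta_\gamma\le2y_0^2/\eta^2$.

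Call $f$ *piecewise $C^1$* if $[0,1]$ splits into finitely many intervals, inside each of which $f$ has a uniformly continuous derivative. For such curves we show that $\Delta_\gamma=O(T^3)$, for a suitable $\gamma$ that tends to 0 with $\eta$ and $T$. This is of order $1/n$ up to logarithms, even when $f$ has jumps.

To choose a bandwidth, split a sample from a density $f$ into parts of sizes $n$ and $n'\sim n/\log^2n$. Take $\eta=1/\log n$ and $m\sim n^{1/3}/\log^2 n$, and let $p$ be the training histogram. Let $\hat h$ minimize (4) over the kernel estimates from the training sample with bandwidths in a set $\mathcal H_n$. Write $\hat f_h$ for the kernel estimate from *all* of the data.

**Corollary 1.** *Let $f$ be a piecewise $C^1$ density on $[0,1]$. Let the kernel be bounded and compactly supported, with integral 1. Let $\mathcal H_n\subset[n^{-1+\varepsilon},n^{-\varepsilon}]$, for some $\varepsilon>0$, have at most polynomially many elements. Then*

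$$\frac{\mathrm{VE}_2(\hat f_{\hat h}\to f)}{\min_{h\in\mathcal H_n}\mathrm{VE}_2(\hat f_h\to f)}\xrightarrow{p}1.$$

## 4. HONEST BOUNDS FOR VISUAL ERROR

Now let $Y'$ be white noise data of size $n'$ with known $\sigma$, and let $g$ be any one candidate. The weighted approximation of Marron and Tsybakov involves $f'$, so it is not available for an arbitrary curve. But if the slope is read from the *estimate*, the approximation becomes, for short distances, an inequality that holds for every $f$.

Call $x$ *tame* if $[x-T,x+T]\subset[0,1]$ and, throughout this interval, $g$ is $C^2$ with

$$|g''|\le\eta/T,\qquad c\,(1+g'^2)^{1/2}\ge1-4\eta.$$

Let $W$ be the measure of the set of points that are not tame. This quantity is observable.

Subdivide the cells into fine cells of equal width $\delta$. On each fine cell $I$, let $\tilde f=Y'(1_I)/\delta$. For $0<\alpha<1$ put

$$S=\int\{u-c(\tilde f-p)\}^2-\frac{\sigma^2}{n'\delta}\int c^2,\qquad z=\frac{\sigma^2}{n'}\Big(\frac1{\alpha\eta}+\sqrt{\frac2{\alpha\delta}}\Big),$$

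$$\hat R=\delta+\Big[\frac{T^2W+\int A+(S+z)_+}{1-18\eta}\Big]^{1/2}.$$

**Theorem 3.** *Assume A1 and $\eta\le\gamma\le\gamma_0$. For every $f\in\mathcal F$, with probability at least $1-\alpha$,*

$$\mathrm{VE}_2(g\to f)\le\hat R\le(1+C\gamma)\,\mathrm{VE}_2(g\to f)+C(\delta^2+z+\Delta_\gamma+T^2W)^{1/2}.$$

Balancing $\delta^2$ against $z$ gives the order $n^{-2/5}$. Specifically, let both samples be white noise data of size $n$, and fix $\alpha$ and $\eta\le\gamma_0$. Take the histogram pilot with $m=\lfloor(\eta^2n/(4\sigma^2\log n))^{1/3}\rfloor$, and take $\delta\asymp n^{-2/5}$.

**Corollary 2.** *For any $g$, the bound $\hat R$ has coverage at least $1-\alpha-2m/n^2$ for every $f\in\mathcal F$.*

*Suppose also that $f$ is piecewise $C^1$, and that $g$ is a kernel estimate with a kernel in $C_c^\infty$ of integral 1 and a nonrandom bandwidth $h\in[n^{-3/10},n^{-1/7}]$. Then, with probability at least $1-\alpha-o(1)$,*

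$$\mathrm{VE}_2(g\to f)\le\hat R\le(1+C\eta)\,\mathrm{VE}_2(g\to f)+O(n^{-2/5}).$$

The standard lower bound for nonparametric testing (see Ingster and Suslina 2003) shows that the last term cannot be reduced.

**Proposition 1.** *Let $\alpha<1/3$. In white noise, let $(g,R)$ be any statistics with $P_f\{\mathrm{VE}_2(g\to f)\le R\}\ge1-\alpha$ for all $f\in\mathcal F$. For every Lipschitz $f_0$ there is $c_0>0$, depending only on $\alpha$, $\sigma$, and the Lipschitz constant, such that*

$$P_{f_0}\{R\ge c_0n^{-2/5}\}\ge1-3\alpha.$$

## 5. CONCLUSION

The asymmetric visual error was designed to reward only what the data can support. Our results make this precise in two ways:

1. With no smoothness assumption, in Gaussian white noise, it can be controlled at an exactly known minimax level and bounded honestly from the data.
2. For piecewise $C^1$ densities, the bandwidth that minimizes it can be matched asymptotically by cross-validation.

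The results are one-dimensional, and the exact minimax constant is for $\mathrm{VE}_\infty$ only. The tuning constants were chosen for the proofs and have not been calibrated for moderate samples.

## APPENDIX: PROOFS OF THE THEOREMS

We use the inequalities of Bernstein, Borell, Dudley, and McDiarmid in their usual forms (see Giné and Nickl 2016). Three more lemmas are needed. Their proofs, and that of Lemma 1, are at the end.

The first identifies $\kappa_a$ with the statistical cost of lifting a curve over a disc. Let $\mathcal U$ be the space of real Schwartz functions whose Fourier transforms have compact support in $\mathbb R\setminus\{0\}$.

**Lemma 2.** *If $\kappa'>\kappa_a$, there is $\varphi\in\mathcal U$ with $\varphi>s$ on $[-1,1]$ and $\mathcal E_{-a}(\varphi)\le\kappa'$.*

The second identifies the quantity that (4) estimates. Put

$$e=c(f-p),\qquad \ell=A+(u-e)^2,\qquad L(g)=\int\ell.$$

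**Lemma 3.** *Assume A1 and $\eta\le\gamma\le\gamma_0$. Then $|e|\le4r+H_k$ on $Q_k$. At a $\gamma$-regular point, $|1/c-w|\le\frac52\gamma w$, where $w=(1+\beta^2)^{1/2}$. For every $g$,*

$$|L(g)-\mathrm{VE}_2(g\to f)^2|\le C\gamma\,\mathrm{VE}_2(g\to f)^2+C\Delta_\gamma.$$

The third is the inequality described in Section 4.

**Lemma 4.** *For $\eta\le\gamma_0$ and every $\phi\in\mathcal F$,*

$$\int_{\rm tame}\min\{d_\phi(x,g(x))^2,T^2\}\,dx\le\frac1{1-13\eta}\int_0^1\min\{c^2(\phi-g)^2,T^2\}.$$

### Proof of Theorem 1

*Upper bounds.* Fix $K$ as in (2). For $\rho\le x\le1-\rho$, let

$$\hat f(x)=Y\big(\rho^{-1}K((\cdot-x)/\rho)\big).$$

Its noise $N(x)$ is stationary and Gaussian, does not depend on $f$, and has variance

$$\tau^2=\sigma^2n^{-1}\rho^{-2a-1}\mathcal E_a(K).$$

On $[0,\rho)$, let $\hat f$ be the constant given by the same formula with center and bandwidth $\rho/2$. Treat the right endpoint symmetrically. By Lemma 1(b), the error on each end interval is at most $\rho$ plus the absolute value of one centered Gaussian variable of variance $O(\tau^2)$. By Lemma 1(a), the error elsewhere is at most $\max\{\rho,|N(x)|/\int Ks\}$.

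For $\rho=n^{-1/(2a+3)}$ we have $\tau=O(\rho)$, which proves the upper bound for finite $i$.

For $i=\infty$, note that $E\{N(x)-N(x')\}^2=O(\tau^2|x-x'|/\rho)$. By Dudley's inequality, the supremum of $|N|$ over an interval of length $\rho$ has mean $O(\tau)$. By Borell's inequality, it exceeds its mean by $t\tau$ with probability at most $e^{-t^2/2}$. A union bound over at most $1/\rho$ intervals gives

$$E\big(\sup|N|-\tau\sqrt{2\log(1/\rho)}\big)_+=O(\tau).\tag{A.1}$$

At $\rho=\rho_n$ we have $\tau=o(\rho_n)$ and

$$\frac{2\tau^2\log(1/\rho_n)}{(\int Ks)^2}\sim\frac{\kappa_a}{\kappa(K)}\,\rho_n^2.$$

The maximal risk is therefore at most $(1+o(1))\rho_n\{\kappa_a/\kappa(K)\}^{1/2}$. Now let $\kappa(K)$ approach $\kappa_a$.

When $a=0$, the same argument applies to $K=(2/\pi)s$. This kernel has bounded variation, so the increment bound holds, and $\kappa(K)=\kappa_0$.

*Lower bounds.* Fix $\kappa''>\kappa'>\kappa_a$, and take $\varphi$ from Lemma 2. For all sufficiently large $\lambda$,

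$$\varphi(v)-\sum_{j\ne0}|\varphi(v-\lambda j)|\ge s(v),\qquad|v|\le1.$$

For $1\le j\le J=\lfloor1/(\lambda\rho)\rfloor-1$, put $x_j=j\lambda\rho$ and $\varphi_j(x)=\rho\varphi((x-x_j)/\rho)$. Let $f_\theta=\sum_j\theta_j\varphi_j$, with independent uniform signs $\theta_j$. Then $\theta_jf_\theta(x_j+t)\ge(\rho^2-t^2)^{1/2}$ for $|t|\le\rho$, so

$$\theta_jy\le0\quad\Longrightarrow\quad d_{f_\theta}(x_j,y)\ge\rho.\tag{A.2}$$

Give the statistician $Y(\psi)$ for every Schwartz function on $\mathbb R$, which can only reduce the risk. Define $\psi_j\in\mathcal U$ by $\widehat\psi_j=|\xi|^{-2a}\widehat\varphi_j$. Then $\int\psi\varphi_j=\operatorname{cov}(Z(\psi),Z(\psi_j))$. By the Cameron–Martin formula, the vector $(Y(\psi_j))_j$ is sufficient. Its law is $N(\Gamma\theta,\sigma^2\Gamma/n)$, where

$$\Gamma_{jk}=\frac{\rho^{2a+3}}{2\pi}\int|\xi|^{-2a}|\widehat\varphi(\xi)|^2\cos\{\lambda(j-k)\xi\}\,d\xi.$$

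The function $|\xi|^{-2a}|\widehat\varphi|^2$ is smooth and compactly supported. Hence the absolute off-diagonal row sums of $\rho^{-2a-3}\Gamma$ tend to 0 as $\lambda\to\infty$, uniformly in $J$. Fix $\lambda$ so large that all eigenvalues of this matrix lie in $(0,\kappa'']$.

The experiment is equivalent to observing $N(\theta,\sigma^2\Gamma^{-1}/n)$. This can be produced by adding independent noise to an observation of $N(\theta,\nu^{-2}I)$, where

$$\nu^2=n\rho^{2a+3}\kappa''/\sigma^2.$$

Let $\Phi$ be the standard normal distribution function. Any guess of a given sign is wrong with probability at least $\Phi(-\nu)$. All signs are guessed correctly with probability at most $\Phi(\nu)^J$.

Take $\rho=(1-\varepsilon)\rho_n$, with $\kappa''$ chosen so that $(1-\varepsilon)^{2a+3}\kappa''<\kappa_a$. Then $\nu^2/(2\log J)$ has a limit smaller than 1, so $\Phi(\nu)^J\to0$. Use the sign of $\hat f(x_j)$ as a guess of $\theta_j$. By (A.2), $\mathrm{VE}_\infty\ge(1-\varepsilon)\rho_n$ with probability tending to 1, uniformly over estimators.

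For finite $i$, take $\rho=n^{-1/(2a+3)}$, so that $\nu$ is constant. If $|x-x_j|\le\rho/2$ and $\theta_j\hat f(x)\le0$, then (A.2) shows that the error at $x$ is at least $\rho/2$. Averaging over $\theta$ gives

$$E\,\mathrm{VE}_i\ge E\,\mathrm{VE}_1\ge J\rho^2\Phi(-\nu)/2\asymp\rho.\qquad\blacksquare$$

### Proof of Theorem 2

By (4),

$$\mathrm{VCV}(g)=L(g)-\int e^2-2\Big\{Y'(cu)-\int cuf\Big\}.$$

Let $g_*$ be a candidate with the smallest visual error. Write $u_j,u_*$ for the functions $u$ belonging to $g_j,g_*$, and put $\psi_j=c(u_j-u_*)$. Since $c\le1$ and $A\ge0$,

$$\|\psi_j\|_2\le L(g_j)^{1/2}+L(g_*)^{1/2},\qquad\|\psi_j\|_\infty\le2T.$$

Apply A2 to each $\psi_j$ with $t=\log(2M/\alpha)$. With probability at least $1-\alpha$, the inequality $\mathrm{VCV}(\hat g)\le\mathrm{VCV}(g_*)$ yields

$$\begin{aligned}L(\hat g)-L(g_*)&\le2\sigma\sqrt{2t/n'}\,\{L(\hat g)^{1/2}+L(g_*)^{1/2}\}+4bTt/n'\\&\le\gamma\{L(\hat g)+L(g_*)\}+4(\sigma^2/\gamma+bT)t/n'.\end{aligned}$$

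Rearrange, and apply Lemma 3 to $\hat g$ and $g_*$. ∎

### Proof of Corollary 1

*The remainder.* Let $\omega$ be a common modulus of continuity of $f'$ on the pieces, and take $\gamma=\max\{\eta,\omega(5T)\}$. Points farther than $5T$ from the breakpoints and endpoints satisfy (5) with $\beta=f'(x)$. Thus $B_\gamma=O(T)$.

Suppose that $Q_k$ and both its neighbors lie inside one piece, and that $\omega(3r)\le1$. Either $f$ is monotone on these cells, or $f'$ has a zero and $|f'|\le1$ there. In both cases $H_k=0$.

There are $O(1)$ other cells. For small $r$, each of them, together with its neighbors, meets at most one breakpoint or endpoint. Every one-sided limit of $f$ on the closure of such a cell $Q_k$ is then within $2r\sup|f'|$ of some $\mu_j$ with $|j-k|\le1$. Hence $H_k=O(r)$. It follows that $\int H^2=O(r^3/\eta)$ and

$$\Delta_\gamma=O(T^3).\tag{A.3}$$

Condition (3) holds with $t=\log n$ for large $n$. Let $g_h$ be the training estimate. Theorem 2 with $\alpha=1/n$ shows that, with probability tending to 1,

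$$\mathrm{VE}_2(g_{\hat h}\to f)^2\le(1+o(1))\min_h\mathrm{VE}_2(g_h\to f)^2+O(n^{-1}\log^9n).\tag{A.4}$$

*A lower bound on the error.* Here $c_1,c_2,\dots$ are positive constants not depending on $n$ or $h$. Choose a closed interval $I$, interior to a piece, on which $f>0$. Since $f$ is Lipschitz near $I$,

$$d_f(x,y)\ge c_1\min\{|y-f(x)|,1\},\qquad x\in I.$$

Put $\Psi_h=\int_I\min\{nh(g_h-f)^2,1\}$. On $I$ we have $\operatorname{var}g_h(x)\asymp1/(nh)$, and the Berry–Esseen bound for $g_h(x)$ is $O((nh)^{-1/2})$. Hence $E\Psi_h\ge c_2$, whatever the bias.

Replacing one observation changes $g_h$ by $O(1/(nh))$ on a set of length $O(h)$. It therefore changes $\Psi_h$ by $O((h/n)^{1/2})$. McDiarmid's inequality gives $P(\Psi_h<c_2/2)\le e^{-c_3/h}$. By a union bound, with probability tending to 1,

$$\mathrm{VE}_2(g_h\to f)^2\ge c_4/(nh)\quad\text{for all }h\in\mathcal H_n.\tag{A.5}$$

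Since $h\le n^{-\varepsilon}$, the remainder in (A.4) is negligible.

*Refitting.* Let $g_h^{\rm v}$ be the estimate from the validation sample. Then

$$\hat f_h-g_h=\frac{n'}{n+n'}(g_h^{\rm v}-g_h),$$

which has mean 0. Let $q$ be a large constant multiple of $\log n$. By Bernstein's inequality, the $L^q(P)$ norm of this difference is $O((nh\log n)^{-1/2})$, uniformly in $x$ and $h$. Jensen's and Markov's inequalities and a union bound give

$$\max_h\, nh\|\hat f_h-g_h\|_2^2=O_p(1/\log n).$$

The map $g\mapsto\mathrm{VE}_2(g\to f)$ is 1-Lipschitz in $L^2$. By (A.5), the ratio of the visual errors of $\hat f_h$ and $g_h$ thus tends to 1 in probability, uniformly in $h$. ∎

### Proof of Theorem 3

Let $\Pi$ denote averaging over the fine cells, and put $q=\|u-\Pi e\|_2^2$. Since $c$ and $p$ are constant on these cells, $\Pi e=c(\Pi f-p)$. The values of $\tilde f-\Pi f$ on the fine cells are independent $N(0,\sigma^2/(n'\delta))$. Hence

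$$ES=q,\qquad\operatorname{var}S\le\frac{4\sigma^2q}{n'}+\frac{2\sigma^4}{n'^2\delta}.$$

By Chebyshev's inequality, with probability at least $1-\alpha$,

$$|S-q|\le\eta q+z.\tag{A.6}$$

We work on this event.

*Coverage.* Put $\bar d(x)=d_{\Pi f}(x,g(x))$. By Lemma 1(b),

$$\mathrm{VE}_2(g\to f)\le\delta+\|\bar d\|_2.$$

The function $\Pi f$ also has the cell averages $\mu_k$, so A1 and Lemma 1(b) give $\bar d\le D+2r$. Where $\bar d>T$, this implies $D\ge(1-2\eta)\bar d$. Thus, everywhere,

$$(\bar d^2-T^2)_+\le(D^2-T^2)_++4\eta\bar d^2.$$

Apply Lemma 4 to $\phi=\Pi f$, and note that

$$\min\{c^2(\Pi f-g)^2,T^2\}\le T^2\,1\{|U|>T\}+(u-\Pi e)^2.$$

Since $\bar d^2=(\bar d^2-T^2)_++\min\{\bar d^2,T^2\}$, we obtain

$$(1-4\eta)(1-13\eta)\int\bar d^2\le T^2W+\int A+q.$$

By (A.6), $q\le(S+z)_+/(1-\eta)$. This proves $\mathrm{VE}_2(g\to f)\le\hat R$.

*Size.* By (A.6), $(S+z)_+\le(1+\eta)q+2z$. By the triangle inequality,

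$$\Big(\int A+q\Big)^{1/2}\le L(g)^{1/2}+\|e-\Pi e\|_2.$$

At a regular point, (5) and Lemma 3 give $|e-\Pi e|\le c(|\beta|+\gamma w)\delta\le C\delta$. Elsewhere $|e-\Pi e|\le2(4r+H)$. So $\|e-\Pi e\|_2^2\le C(\delta^2+\Delta_\gamma)$, and Lemma 3 completes the proof. ∎

### Proof of Corollary 2

Condition (3) holds with $t=2\log n$, which gives the coverage statement.

For the second statement, (A.3) holds with $\gamma=\eta$ for large $n$, and $T\asymp(\log n/n)^{1/3}=o(h)$. Exclude a neighborhood of width $O(h)$ of the breakpoints and endpoints. On the remaining set, $(Eg)'-f'\to0$ uniformly and $(Eg)''=O(1/h)$. The argument for (A.1) shows that the $j$th derivative of $g-Eg$ is uniformly $O_p((\log n/(nh^{2j+1}))^{1/2})$.

Since $nh^3\ge n^{1/10}$, we have $|g'-f'|\le\eta$ and $|g''|\le\eta/T$ on this set, with probability tending to 1. Lemma 3 then gives

$$c(1+g'^2)^{1/2}\ge\frac{1-\eta}{1+5\eta/2}\ge1-4\eta$$

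there. Hence $W=O(h)$, and $T^2W=O(n^{-17/21}\log^{2/3}n)=o(n^{-4/5})$. Finally, $\delta^2+z=O(n^{-4/5})$. ∎

### Proof of Proposition 1

Divide $[0,1]$ into cells of width $h$. Obtain $f_\theta$ by adding to $f_0$, on each cell, a tent of height $h/2$ with an independent uniform sign. Then $\|f_\theta-f_0\|_2=h/\sqrt{12}$.

If $f$ has Lipschitz constant $\Lambda$, then $d_f(x,y)\ge|y-f(x)|/(1+\Lambda^2)^{1/2}$. So there is $c_1>0$, depending only on the Lipschitz constant of $f_0$, such that

$$\mathrm{VE}_2(g\to f_0)+\mathrm{VE}_2(g\to f_\theta)\ge2c_1h\quad\text{for all }g,\theta.$$

The likelihood ratio of the mixture with respect to $P_{f_0}$ has second moment

$$\cosh\{nh^3/(12\sigma^2)\}^{1/h}\le\exp\{n^2h^5/(288\sigma^4)\}.$$

Choose $h\asymp n^{-2/5}$ small enough that the total variation distance is at most $\alpha$. On the event $\{\mathrm{VE}_2(g\to f_0)\le R<c_1h\}$, coverage fails for every $f_\theta$. This event thus has probability at most $\alpha$ under the mixture, and at most $2\alpha$ under $f_0$. Adding the probability of noncoverage at $f_0$ gives $P_{f_0}(R<c_1h)\le3\alpha$. ∎

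### Proofs of the Lemmas

*Lemma 1.* (a) Suppose that $d=d_f(x,y)>\rho$. Within the strip, the open disc of radius $d$ about $(x,y)$ lies on one side of $G_f$, say below. Then, for $|v|\le1$,

$$f(x+\rho v)-y\ge(d^2-\rho^2v^2)^{1/2}\ge d\,s(v).$$

Integrate against $K$.

(b) If $Q\times\{\mu\}$ missed $G_f$, then $f-\mu$ would have one strict sign throughout $Q$, which is impossible. For the last assertion, the height of any point of $G_{\bar f}$ is a weighted average of $f$ over the one or two cells whose closures contain its abscissa. ∎

*Lemma 2.* Suppose that no such $\varphi$ exists. In $C[-1,1]$, the convex set of restrictions of $\{\varphi\in\mathcal U:\mathcal E_{-a}(\varphi)\le\kappa'\}$ is then disjoint from the open convex set of functions exceeding $s$. By the Hahn–Banach theorem, a nonzero signed measure $\mu$ separates them. The second set is stable under addition of nonnegative functions, so we may take $\mu$ to be a probability measure, with

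$$\int\varphi\,d\mu\le\int s\,d\mu$$

for all $\varphi$ in the first set.

By Parseval's identity and weighted $L^2$ duality, the supremum of the left side is $\{\kappa'\mathcal E_a(\mu)\}^{1/2}$. Hence $0<\mathcal E_a(\mu)<\infty$ and

$$\Big(\int s\,d\mu\Big)^2\Big/\mathcal E_a(\mu)\ge\kappa'.$$

Contract $\mu$ by the factor $1-\varepsilon$, and convolve it with a probability density in $C_c^\infty(-\varepsilon,\varepsilon)$. The resulting $K$ is admissible in (2), and $\mathcal E_a(K)\le(1-\varepsilon)^{-2a-1}\mathcal E_a(\mu)$. Also $\int Ks\to\int s\,d\mu$ as $\varepsilon\to0$. Thus $\kappa_a\ge\kappa'$, a contradiction. ∎

*Lemma 3.* Fix $x\in Q_k$, and write $d=d_f(x,g(x))$ and $H=H(x)$. All implied constants in this proof are absolute. For the last assertion it suffices to prove

$$|\ell-d^2|\le C\big(\gamma d^2+H^2/\eta+T^2\,1\{x\text{ is not regular}\}\big).\tag{A.7}$$

*Bounds that hold everywhere.* By A1, $|f-p|\le R_k+2r+H_k$ on $Q_k$. Since $cR_k\le2r$,

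$$|e|\le4r+H_k\le4\eta T+H.\tag{A.8}$$

Lemma 1(b) and A1 give $d\le D+2r$. Conversely, suppose that a point of $G_f$ nearest to $(x,g(x))$ lies over $Q_j$. Over the closure of $Q_j$, the graph $G_p$ takes every height between the smallest and largest of the pilot values on $Q_j$ and its neighbors. The nearest point is therefore within $3r+H_j$ of $G_p$. Also $H_j\le H+\eta d$, because $\operatorname{dist}(x,Q_j)\le d$. Thus

$$|D-d|\le\eta d+3\eta T+H,\qquad|D^2-d^2|\le C(\eta d^2+\eta T^2+H^2/\eta).\tag{A.9}$$

By (A.8), we always have $|\ell-D^2|\le C(T^2+H^2)$. This proves (A.7) if $x$ is not regular or if $H>T/4$.

*Regular points.* Let $x$ be regular, and let $t_j$ be the midpoint of $Q_j$. For $|j-k|\le1$, (5) and A1 give

$$|p_j-f(x)-\beta(t_j-x)|\le\tfrac32\gamma wr+\eta r\le\tfrac52\gamma wr.$$

Hence $R_k/2r$ differs from $|\beta|$ by at most $\frac52\gamma w$, and so $|1/c-w|\le\frac52\gamma w$.

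Let $v=|g(x)-f(x)|/w$. This is the distance from $(x,g(x))$ to the line through $(x,f(x))$ with slope $\beta$. By (5), a point of $G_f$ with abscissa $t$, where $|t-x|<5T$, is within $\gamma|t-x|$ of this line. Therefore $v\le(1+\gamma)d$ if $d\le4T$.

If $v\le4T$, move from $(x,g(x))$ perpendicularly toward the line, for a distance $v/(1-\gamma)<5T$. The endpoint lies $\gamma v/(1-\gamma)$ beyond the line, and hence on or beyond $G_f$. The segment therefore meets $G_f$, and $d\le v/(1-\gamma)$. Since $|U-e|=cwv$, these two bounds give

$$\min\{|U-e|,2T\}=(1+O(\gamma))\min\{d,2T\}.\tag{A.10}$$

Now assume also that $H\le T/4$. If $d\le T/4$, then (A.8)–(A.10) give $D\le T$ and $|U|\le T$. In this case $\ell=(U-e)^2=(1+O(\gamma))d^2$.

If $d>T/4$, write

$$\ell=(D^2-T^2)_++\min\{U^2,T^2\}-2ue+e^2.$$

By (A.10), $\min\{|U|,T\}=\min\{d,T\}+O(\gamma T+|e|)$. By (A.8), $T|e|+e^2\le C(\eta T^2+H^2/\eta)$. Together with (A.9), these give

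$$\ell=d^2+O(\gamma d^2+\gamma T^2+H^2/\eta).$$

Since $T<4d$, (A.7) follows. ∎

*Lemma 4.* Fix $0<t<T$, and put $w(x)=(1+g'(x)^2)^{1/2}$. Let $E_t$ be the set of tame $x$ with $d_\phi(x,g(x))>t$.

Suppose that $x\in E_t$ and that $(x,g(x))$ is below $G_\phi$. Move a distance $t$ along the upward normal to $g$. The point reached is still below $G_\phi$. Its height is $g(x)+t/w(x)$, and its abscissa is

$$x_t=x-t\,g'(x)/w(x).$$

Taylor's formula and the bound on $g''$ give

$$\phi(x_t)-g(x_t)>t\,w(x)-\eta t/2,\qquad w(x_t)\le(1+\eta)w(x).$$

Since $c(x_t)w(x_t)\ge1-4\eta$, it follows that $c(\phi-g)>(1-6\eta)t$ at $x_t$.

If $x$ and $x'$ are tame and $|x-x'|<2T$, then $g'/w$ has Lipschitz constant at most $\eta/T$ between them. Hence $|x_t-x'_t|\ge(1-\eta)|x-x'|$. If $|x-x'|\ge2T$, then $x_t\ne x'_t$. The map $x\mapsto x_t$ is thus injective on the tame set, and it multiplies Lebesgue measure by at least $1-\eta$.

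For points above $G_\phi$, the downward normal leads in the same way into the disjoint set where $c(\phi-g)<-(1-6\eta)t$. Hence

$$|E_t|\le(1-\eta)^{-1}\,\big|\{c|\phi-g|>(1-6\eta)t\}\big|.$$

Integrate against $2t\,dt$ over $(0,T)$, and use $(1-\eta)(1-6\eta)^2\ge1-13\eta$. ∎
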